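# CONVEXITY OF PROXIMAL NORMAL CONES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that all proximal normal cones to closed subsets of a real Banach space are convex. We prove that each closed subspace is isomorphic to a Hilbert space or contains a copy of $c_0$. If in addition the space is reflexive, or its norm is locally uniformly convex, then it is isomorphic to a Hilbert space. The second alternative occurs: $c_0$ has an equivalent $C^\infty$ norm for which all proximal normal cones are convex. We also determine the norms for which all proximal subdifferentials are convex. These exist only on isomorphs of Hilbert spaces.

2020 *Mathematics subject classification*: primary 49J52; secondary 46B03, 46C15.
*Keywords and phrases*: proximal normal cone, proximal subdifferential, proximal extremal principle, Hilbert space.

## 1. Introduction

In what follows $X$ is a real Banach space with dual $X^*$, closed unit ball $\mathbb B$ and unit sphere $S$. The set of norm attaining functionals is denoted by $\mathrm{NA}$. We call $X$ *Hilbertian* if it is isomorphic to a Hilbert space.

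In a Hilbert space, proximal normals and proximal subgradients are described by a quadratic inequality [4]. It follows at once that the proximal normal cone $N_P(x;\Omega)$ is convex, and that

$$\partial_p\psi_1(x)+\partial_p\psi_2(x)\subset\partial_p(\psi_1+\psi_2)(x). \tag{1.1}$$

Borwein and Strojwas [3] and Borwein and Giles [2] carried proximal normals, defined through nearest points, to reflexive spaces. Following the extremal characterization of Asplund spaces by Mordukhovich and Shao [12], Wang [15] proved that, for a locally uniformly convex and Fréchet differentiable norm, the proximal extremal principle and the fuzzy converse of (1.1) hold exactly when $X$ is reflexive. So the difficult part of the Hilbert space calculus extends to reflexive spaces. We ask about the elementary part: for which norms are proximal normal cones convex, and for which does (1.1) hold?

Some related characterizations of Hilbert spaces are known. Phelps [13] characterized inner product spaces by the convexity of the sets of points that have a prescribed nearest point. That is a condition on vectors, whereas ours concerns functionals and is satisfied by many non-Euclidean norms. Fabian [6] obtained isomorphic characterizations from pointwise quadratic estimates. The closest result on normal cones that we know of is due to Ivanov [10, Theorem 3]: a uniformly convex and uniformly smooth space is Hilbertian if its proximally smooth sets are described, up to constants, by a hypomonotonicity inequality. We have not found the convexity question treated in the literature.

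We assume only that the cones are convex, with no quantitative estimate and no regularity of the norm. In dimension at least four, this forces the bending of the unit sphere to be governed by a single continuous inner product norm (Theorem 3.2). Consequently, if $X$ is not Hilbertian and contains no copy of $c_0$, then under every equivalent norm the complement of some two open balls has a nonconvex proximal normal cone. This applies to $\ell_p$ and $L_p[0,1]$ for $1\le p<\infty$, $p\ne2$. When the cones are convex, the proximal extremal principle holds only in Hilbertian spaces (Theorem 3.6). The space $c_0$ is a true exception (Theorem 3.7). For subdifferentials there is no exception, and we identify exactly the norms that satisfy (1.1) (Theorem 4.1).

## 2. Constructs in proximal analysis

Let $\Omega\subset X$ be closed and $\bar x\in\Omega$. The *proximal normal cone* $N_P(\bar x;\Omega)$ consists of $0$ and all $f\in X^*$ for which some $u\notin\Omega$ has $\bar x$ as a nearest point in $\Omega$ and satisfies $f(u-\bar x)=\|f\|\,\|u-\bar x\|$. As in [15], we give $X\times\mathbb R$ the norm $(\|x\|^2+t^2)^{1/2}$. For a lower semicontinuous $\psi:X\to(-\infty,+\infty]$, finite at $x$, the *proximal subdifferential* is

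$$\partial_p\psi(x):=\{f\in X^*:(f,-1)\in N_P((x,\psi(x));\operatorname{epi}\psi)\}.$$

The norm has *property* (C) if $N_P(\bar x;\Omega)$ is convex for every closed $\Omega$ and every $\bar x\in\Omega$.

For $x\in S$ put $U_x:=\{v:\|x-v\|<1\}$. The sets $rU_x$ increase with $r>0$. If $0\in\Omega$ and $f\ne0$, then $f\in N_P(0;\Omega)$ precisely when $f(x)=\|f\|$ and $rU_x\cap\Omega=\emptyset$ for some $x\in S$ and $r>0$. Hence if (C) fails, it fails at $0$ for a set of the form $X\setminus(U_x\cup U_y)$.

A point $\bar x\in\Omega_1\cap\Omega_2$ is *locally extremal* if it has a neighbourhood within which the two sets can be made disjoint by arbitrarily small translations. The *proximal extremal principle* asserts that, for closed $\Omega_1,\Omega_2$, such a point $\bar x$ and any $\epsilon>0$, there are $x_i\in\Omega_i$ and $f_i\in N_P(x_i;\Omega_i)$ with

$$\|x_i-\bar x\|\le\epsilon,\qquad \|f_1+f_2\|<\epsilon,\qquad 1/2-\epsilon\le\|f_i\|\le1+\epsilon .$$

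We use the following part of [15, Theorem 3.2].

**THEOREM 2.1.** *The proximal extremal principle holds in every reflexive space whose norm is locally uniformly convex and Fréchet differentiable.*

A norm is *smooth* if it is Gâteaux differentiable away from $0$. Its derivative at $x$ is written $Jx$, and $J$ is then norm-to-weak\* continuous. We measure the bending of the sphere by

$$\varphi_x(v):=\|x+v\|-\|x\|-Jx(v).$$

This function is convex and satisfies $0\le\varphi_x(v)\le2\|v\|$. We shall often use

$$\varphi_x(v+w)\le\varphi_x(2v)+\varphi_x(2w),\qquad \lambda\varphi_x(v)\le\varphi_x(\lambda v)\quad(\lambda\ge1). \tag{2.1}$$

Let $M$ be a subspace. We write $\alpha\lesssim\beta$ *on* $M$ if there is $C$ with $\alpha(v)\le C\beta(v)$ for all $v\in M$ of sufficiently small norm, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. We write $x\preceq y$ *on* $M$ if, for some $k\ge1$,

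$$\varphi_x(v)\le\varphi_y(kv)\qquad(v\in M,\ \|v\|<1/k).$$

This relation is transitive. By (2.1), a constant factor on the right can be absorbed into $k$.

A point $x\in S$ is *Lipschitz smooth* if the norm is differentiable at $x$ and $\varphi_x\lesssim\|\cdot\|^2$ on $X$. It suffices to have $\|x+w\|-1\lesssim\|w\|^2$ on the kernel of one norming functional of $x$, because

$$\|x+sx+w\|-1-s=(1+s)\big(\|x+w/(1+s)\|-1\big)\qquad(s>-1). \tag{2.2}$$

In finite dimensions, Lipschitz smooth points are dense in the sphere by Alexandrov's theorem. The first of the next three lemmas is a standard duality estimate.

**LEMMA 2.2.** *Let the norm of $X$ be smooth and let $E\subset X^*$ be a finite-dimensional subspace. Suppose that $z\in S$ and that $h=Jz$ is a Lipschitz smooth point of $E$. Then $w^2\lesssim\varphi_z$ on $\ker h$ for each $w\in E$.*

PROOF. The derivative at $h$ of the norm of $E$ is evaluation at $z$. For $v\in\ker h$ and $|t|\le1$,

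$$1+tw(z)+tw(v)\le\|h+tw\|(1+\varphi_z(v))\le1+tw(z)+Ct^2+(1+\|w\|)\varphi_z(v).$$

Take $t=\pm\varphi_z(v)^{1/2}$, or let $t\to0$ if $\varphi_z(v)=0$. □

**LEMMA 2.3.** *Let $V$ be a smooth normed space with $3\le\dim V<\infty$, let $p\in S_V$, and let $W\subset S_{V^*}$ be non-empty and open. Suppose that $p\preceq p'$ on $\ker Jp\cap\ker Jp'$ whenever $p'\in S_V$ and $Jp'\in W\setminus\{\pm Jp\}$. Then $p$ is Lipschitz smooth.*

PROOF. The map $J:S_V\to S_{V^*}$ is continuous and onto. So there are Lipschitz smooth points $p_1,p_2$ with $Jp_i\in W$ and $Jp,Jp_1,Jp_2$ linearly independent. Then $\varphi_p\lesssim\|\cdot\|^2$ on the two subspaces $\ker Jp\cap\ker Jp_i$, whose sum is $\ker Jp$. Apply (2.1). □

Suppose next that $\mathbb B=\{\Psi\le1\}$, where $\Psi:X\to(-\infty,+\infty]$ is convex, $\Psi(0)<1$, and $\Psi$ is finite, continuous and Gâteaux differentiable near $\mathbb B$. For $x\in S$, the functional $\Psi'(x)$ is a positive multiple of $Jx$. With $D_x(v):=\Psi(x+v)-1-\Psi'(x)v$ we have

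$$rU_x=\{v:\Psi'(x)v>rD_x(-v/r)\}. \tag{2.3}$$

**LEMMA 2.4.** *In this setting, let $q$ be a continuous norm, $x\in S$ and $0\in\Omega$. Consider the statements:*

(a) *$rU_x\cap\Omega=\emptyset$ for some $r>0$;*

(b) *for some $\sigma$, $Jx(v)\le\sigma q(v)^2$ for all $v\in\Omega$ near $0$.*

*If $D_x\lesssim q^2$ on $X$, then* (a) *implies* (b). *If $q^2\lesssim D_x$ on $X$, then* (b) *implies* (a).

PROOF. The first assertion follows from (2.3). For the second, convexity extends the lower estimate to $D_x\ge cq^2$ on $2\mathbb B$, with $c>0$. Hence each $v\in rU_x$ satisfies $\|v\|<2r$ and $\Psi'(x)v>(c/r)q(v)^2$. For small $r$, (b) excludes such $v$ from $\Omega$. □

## 3. Normal cone characterizations of Hilbertian spaces

We need two classical results, due to Kwapień [11] and to Bessaga and Pełczyński [1] respectively. In the first, the $\varepsilon_j$ are independent random signs.

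**LEMMA 3.1.** (a) *A norm $q$ is equivalent to an inner product norm if there is $C$ such that, for all finite families $(v_j)$,*

$$C^{-1}\sum q(v_j)^2\le\mathbb E\,q\Big(\sum\varepsilon_jv_j\Big)^2\le C\sum q(v_j)^2 .$$

(b) *In a Banach space containing no copy of $c_0$, a series $\sum v_j$ converges unconditionally if the sums $\sum_{j\le n}\pm v_j$ are bounded uniformly in $n$ and in the signs.*

Our main result is the following. The constants in (b) may depend on $x$.

**THEOREM 3.2.** *Let $\dim X\ge4$ and let the norm have property* (C). *Then the norm is strictly convex and Fréchet differentiable, and $\mathrm{NA}$ is a linear subspace of $X^*$. Moreover, there are a continuous inner product norm $q$ on $X$ and a closed hyperplane $Y$ such that:*

(a) *every norm attaining functional is $q$-continuous;*

(b) *for each $x\in S$, $\varphi_x\lesssim q^2$ on $X$ and $\varphi_x\asymp q^2$ on $Y\cap\ker Jx$;*

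(c) *every closed subspace on which $q$ is not equivalent to $\|\cdot\|$ contains a copy of $c_0$.*

*In particular, every closed subspace of $X$ is Hilbertian or contains a copy of $c_0$.*

PROOF. We first turn (C) into a comparison between the bending at different points. We then prove strict convexity, and finally construct $q$.

**PROPOSITION 3.3.** *Let the norm have property* (C). *Then it is smooth, $\mathrm{NA}$ is a linear subspace, and the following hold.*

(A) *Let $x,y\in S$, let $f=Jx$ and $g=Jy$ be linearly independent, and let $\alpha,\beta>0$. There is $z\in S$ such that $Jz=(\alpha f+\beta g)/\|\alpha f+\beta g\|$, and $x\preceq z$ and $y\preceq z$ on $\ker f\cap\ker g$.*

(B) *For $x\in S$ and a unit functional $h\in\mathrm{NA}\setminus\{\pm Jx\}$, there is $z\in S$ with $Jz=h$ and $x\preceq z$ on $\ker Jx\cap\ker h$.*

The symmetric cone $\mathrm{NA}=N_P(0;\{0\})$ is convex, so it is a subspace.

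Suppose that $x\in S$ has distinct norming functionals $f_1,f_2$. Both $f_1$ and $-f_2$ are proximal normals to $X\setminus(U_x\cup U_{-x})$ at $0$. By (C), there are $z\in S$ and $r>0$ with $(f_1-f_2)(z)>0$ and $rU_z\subset U_x\cup U_{-x}$. The last two sets are open and disjoint, so $rU_z\subset U_{\theta x}$ for a sign $\theta$. Then $\theta f_1$ and $\theta f_2$ are positive on $U_z$, which gives $f_1(z)=f_2(z)=\theta$. This contradiction proves smoothness.

For (A), property (C) provides $z$ with the required norming functional and $r>0$ such that

$$rU_z\subset U_x\cup U_y. \tag{3.1}$$

Choose $a\in\ker g$ with $Jz(a)>0$. By smoothness we may scale $a$ so that $\|z-a\|=1-\eta<1$. Let $v\in\ker f\cap\ker g$ and $2\|v\|<\eta$, so that $\varphi_z(2v)<\eta$. If $\varphi_z(2v)/(2\eta)<t\le1/2$, then

$$\|z+v-ta\|\le\tfrac12\|z+2v\|+t\|z-a\|+(\tfrac12-t)<1.$$

Thus $r(ta-v)\in rU_z$. This vector lies in $\ker g$, while $g>0$ on $U_y$. So it belongs to $U_x$, and therefore $\varphi_x(rv)\le rt\|a\|$. Letting $t$ decrease gives

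$$\varphi_x(rv)\le \frac{r\|a\|}{2\eta}\,\varphi_z(2v).$$

Hence $x\preceq z$, and likewise $y\preceq z$. For (B), apply (A) with $Jy=(h-Jx)/\|h-Jx\|$, $\alpha=1$ and $\beta=\|h-Jx\|$. This proves Proposition 3.3.

Statement (B) controls only one point of the face determined by $h$. We therefore have to rule out nontrivial faces.

**PROPOSITION 3.4.** *If $\dim X\ge4$, a norm with property* (C) *is strictly convex.*

*Step 1. Let $f\in\mathrm{NA}$ have norm one and let $F=\{x\in\mathbb B:f(x)=1\}$. If some $g\in\mathrm{NA}\setminus\mathbb Rf$ is constant on $F$, then $F$ is a singleton.*

Fix $\ell\in X^*$ and $\epsilon>0$. Ekeland's principle gives $x_1,x_2\in F$ with

$$\ell(x-x_1)\ge-\epsilon\|x-x_1\|,\qquad \ell(x-x_2)\le\epsilon\|x-x_2\|\qquad(x\in F).$$

All the following comparisons are on $M=\ker f\cap\ker g$. By (B), $x_1\preceq y$ for some $y$ with $Jy=g/\|g\|$. By (A), applied to $x_2$ and $y$, there is $z$ with $x_2\preceq z$ and $y\preceq z$. By (B) again, $z\preceq x_3$ for some $x_3\in F$.

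For $x\in F$, the vector $v=x-x_3$ lies in $M$, and $\varphi_{x_3}(tv)=0$ for $0\le t\le1$. Hence $x_1+tv$ and $x_2+tv$ belong to $F$ for small $t>0$, and so $|\ell(v)|\le\epsilon\|v\|\le2\epsilon$. The oscillation of $\ell$ on $F$ is thus at most $4\epsilon$. Since $\ell$ and $\epsilon$ are arbitrary, $F$ is a singleton.

*Step 2. Reduction to dimension four.*

Suppose that distinct points $x,x'\in S$ have the same norming functional. Since $\mathrm{NA}$ separates points, it has a four-dimensional subspace $E$ containing $Jx$ and $J(x-x')$. Let $V=X/E_\perp$, where $E_\perp$ is the common kernel of $E$, and let $Q$ be the quotient map. Then $V^*=E$. For $f\in S_E$ put

$$F_f:=\{p\in\mathbb B_V:f(p)=1\},\qquad G_f:=Q\{y\in\mathbb B:f(y)=1\}.$$

We have $\emptyset\ne G_f\subset F_f$. The space $V$ is smooth: if $f,g\in S_E$ norm the same point, then $(f+g)/2$ has norm one and attains it on $X$, so $f=g$.

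If $y\in S$ and $Jy\in E$, then $Q(U_y)=U_{Qy}$. Hence (3.1) passes to $V$, and the proof of (B) gives the following.

(B′) *For $p\in G_f$ and $h\in S_E\setminus\{\pm f\}$, there is $p'\in G_h$ with $p\preceq p'$ on $\ker f\cap\ker h$.*

Call $f$ *simple* if $G_f$ is a singleton $\{p_f\}$. If $f$ is not simple, Step 1 shows that $G_f$, and hence $F_f$, is three-dimensional. Such faces are disjoint and have interior points in $S_V$. So all but countably many $f$ are simple. Since $Qx\ne Qx'$, at least one is not. We derive a contradiction, working in $V$.

*Step 3. The flat directions lie on a line.*

Let $Z$ be the set of $v\in V$ for which there is a simple $h$ with $h(v)=0$ and $\varphi_{p_h}(tv)=o(t^2)$ as $t\downarrow0$. By (B′), the same estimate then holds for every simple $h'$ vanishing at $v$. For $h'=-h$, pass through a third simple functional. Any two vectors are annihilated by a common simple functional, so $Z$ is a convex cone by (2.1).

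Suppose that $Z$ contains linearly independent $v_1,v_2$. Choose a Lipschitz smooth point $h$ of $E$ with $h(v_1)>0>h(v_2)$. Then $F_h$ is a singleton, so $h$ is simple, and $h$ vanishes at a nonzero vector of $Z$. This contradicts Lemma 2.2. Therefore $Z\subset\mathbb Re$ for some $e\ne0$.

If $h$ is simple, then $F_h-p_h\subset Z\cap\ker h$. Consequently

$$F_h=\{p_h\}\quad\text{if $h$ is simple and } h(e)\ne0. \tag{3.2}$$

*Step 4. Every point of every $G_f$ is Lipschitz smooth in $V$.*

Fix a simple $f_0$ with $f_0(e)\ne0$, and let $O=\{h\in S_E:h(e)\ne0,\ h\ne\pm f_0\}$. Let $A_k$ be the set of simple $h\in O$ such that

$$\varphi_{p_{f_0}}(v)\le\varphi_{p_h}(kv)\qquad(v\in\ker f_0\cap\ker h,\ \|v\|<1/k). \tag{3.3}$$

By (B′), these sets cover $O$ up to a countable set. By Baire's theorem, some $A_k$ is dense in a non-empty open set $W\subset O$.

Suppose that $h\in W$ is not simple. Let $p$ be an exposed point of $F_h$, exposed by $g$. As $t\downarrow0$, the faces determined by $h+tg$ shrink to $p$. Faces depend upper semicontinuously on the functional, so there are $h_j\in A_k$ with $h_j\to h$ and $p_{h_j}\to p$. Each vector of $\ker f_0\cap\ker h$ is a limit of vectors of $\ker f_0\cap\ker h_j$. Hence (3.3) holds with $p$ in place of $p_h$.

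By (3.2), the left side of (3.3) is positive for $v\ne0$. Thus $F_h\cap(p+\ker f_0)=\{p\}$. As $F_h$ is three-dimensional, $p$ must be the unique maximizer or the unique minimizer of $f_0$ on $F_h$. So $F_h$ has at most two exposed points. This is impossible, since $F_h$ is their closed convex hull by Straszewicz's theorem.

Therefore every $h\in W$ is simple, and $F_h=\{p_h\}$ by (3.2). The claim now follows from (B′) and Lemma 2.3.

*Step 5. There is no nonsimple functional.*

Let $f$ be nonsimple and put $F=F_f$. Choose $0\ne e'\in\ker f$ with $Z\cap\ker f\subset\mathbb Re'$. Take any $g\in E$ with $g(e')=1$, and a simple $h\in\operatorname{span}\{f,g\}$. By (B′), there is $p\in G_f$ with $p_h\preceq p$ on $\ker f\cap\ker g$.

Let $T$ be the closure of the cone generated by $F-p$, and let $v\in T\cap\ker g$. For $w$ in the cone generated by $F-p$ and small $t>0$, we have $\varphi_p(2tw)=0$. By Step 4,

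$$\varphi_p(tv)\le\varphi_p(2t(v-w))\le Ct^2\|v-w\|^2,$$

with $C$ independent of $w$. Thus $\varphi_p(tv)=o(t^2)$, and so $v\in Z\cap\ker f\cap\ker g=\{0\}$.

The set $T\setminus\{0\}$ is connected, so $g$ has a strict constant sign on it. By compactness, all functionals near $g$ have the same sign there. Hence $p$ maximizes all of them over $F$, or minimizes all of them.

Translate $F$ into $\ker f$, and identify $\ker f$ with $\mathbb R^2\times\mathbb R$ so that $e'=(0,1)$. For $\xi\in\mathbb R^2$ define the convex functions

$$u_\pm(\xi):=\max\{\pm(\xi\cdot a+s):(a,s)\in F\}.$$

We have shown that each $\xi$ has a neighbourhood on which $u_+$ or $u_-$ is affine.

For a convex $u$ on $\mathbb R^2$, the formula $\mu_u(A)=\operatorname{area}\partial u(A)$ defines a Borel measure, the Monge–Ampère measure [9, Section 1.1]. It is determined locally, vanishes for affine functions, and is unchanged when an affine function is added. Therefore

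$$\mu_{u_++u_-}=\mu_{u_+}+\mu_{u_-}.$$

Let $\Delta$ be the projection of $F$ on $\mathbb R^2$; it has positive area. The set $\partial u_+(\mathbb R^2)$ is contained in $\Delta$. It contains $\operatorname{int}\Delta$, because the concave function $a\mapsto\max\{s:(a,s)\in F\}$ has supergradients there. So $\mu_{u_+}$ has total mass $\operatorname{area}\Delta$. The functions $u_-$ and $u_++u_-$ arise in the same way from $-F$ and $F-F$. We obtain

$$\operatorname{area}(\Delta-\Delta)=2\operatorname{area}\Delta .$$

But the Brunn–Minkowski inequality [14] gives $\operatorname{area}(\Delta-\Delta)\ge4\operatorname{area}\Delta$. This proves Proposition 3.4.

We return to $X$. By strict convexity, the point $z$ in (B) is determined by $h$. After rescaling, (B) becomes

$$x\preceq y\ \text{ on }\ker Jx\cap\ker Jy\quad\text{for all linearly independent }x,y\in X. \tag{3.4}$$

The next proposition shows that bending which is comparable at all points must be quadratic.

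**PROPOSITION 3.5.** *Let $\dim X\ge3$, and let the norm be smooth, strictly convex and satisfy* (3.4). *Then, for every $x\ne0$, $\varphi_x\lesssim\|\cdot\|^2$ on each finite-dimensional subspace. Moreover, there are $f_0,g_0\in\mathrm{NA}$ and a continuous inner product norm $q_0$ on $M=\ker f_0\cap\ker g_0$ such that*

$$\varphi_x\asymp q_0^2\ \text{ on }M\cap\ker Jx\quad\text{for every }x\in S. \tag{3.5}$$

The first assertion is Lemma 2.3, applied to finite-dimensional subspaces containing $x$.

*Step 1. Uniform comparison on a ball.*

Fix $x_0\in S$, put $f_0=Jx_0$, and take $a\in S\cap\ker f_0$. The set $O=\{y\ne0:Jy(a)>1/2\}$ is open and non-empty. Let $A_k$ consist of the $y\in O$ such that $\varphi_y(ta)\le kt^2$ for all real $t$, and

$$\varphi_y(v)\le\varphi_{x_0}(kv),\quad \varphi_{x_0}(v)\le\varphi_y(kv)\qquad(v\in\ker f_0\cap\ker Jy,\ \|v\|<1/k).$$

These sets increase and cover $O$. They are closed in $O$: if $y_n\to y$, apply the inequalities for $y_n$ to the vectors $v-(Jy_n(v)/Jy_n(a))a$, which converge to $v$. So some $A_k$ contains a closed ball with centre $y_0$ and radius $\rho>0$. Increase $k$ so that also $\varphi_{x_0}(ta)\le kt^2$ for all $t$. Put $g_0=Jy_0$, $M=\ker f_0\cap\ker g_0$, $\Phi=\varphi_{y_0}|_M$ and $K=80k^5$.

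Let $\|y-y_0\|\le\rho$, and let $v\in M$ with $\|v\|\le1/K$. Set $\theta=Jy(v)/Jy(a)$ and $v'=v-\theta a$. Then $v'\in\ker f_0\cap\ker Jy$, $|\theta|\le2|Jy(v)|$ and $\|v'\|\le3\|v\|$. Repeated use of (2.1) gives

$$\begin{aligned}
\varphi_y(v)&\le\varphi_{x_0}(2kv')+4k\theta^2\le\varphi_{x_0}(4kv)+20k^3\theta^2\le\Phi(4k^2v)+20k^3\theta^2,\\
\Phi(v)&\le\varphi_{x_0}(kv)\le\varphi_y(2k^2v')+4k^3\theta^2\le\varphi_y(4k^2v)+20k^5\theta^2 .
\end{aligned}$$

Hence, for these $y$ and $v$,

$$\varphi_y(v)\le\Phi(Kv)+K\,Jy(v)^2,\qquad \Phi(v)\le\varphi_y(Kv)+K\,Jy(v)^2. \tag{3.6}$$

*Step 2. The function $\Phi$ is equivalent to the square of a norm.*

Let $e\in M$ with $0<\|e\|\le\delta:=\min\{\rho,1/(4K)\}$. Put $u(s)=\Phi(se)$ and $A=u(1)$. The function $u$ is convex, differentiable and nonnegative, and $u(0)=0$. Also $0<A\le1/(4K)$, where positivity comes from strict convexity. For $y=y_0+se$,

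$$u'(s)=Jy(e),\qquad u(s+t)-u(s)-tu'(s)=\varphi_y(te).$$

We touch $u$ by parabolas, first from below. The function $u(s)-A(s^2+2s)/8$ vanishes at $0$ and is nonnegative on $[-2,0]\cup[1,2]$. So it attains its minimum over $[-2,2]$ at some $s\in[0,1]$. There $|Jy(e)|\le A/2$ and $\varphi_y(te)\ge At^2/8$ for $|t|\le1$. By (3.6),

$$\Phi(Kte)\ge(A/8-KA^2/4)t^2\ge At^2/16\qquad(|t|\le1).$$

Next, $u(s)-16A(s-1/2)^2$ attains its maximum over $[0,1]$ at some $s\in[1/4,3/4]$. There $|Jy(e)|\le8A$ and $\varphi_y(te)\le16At^2$ for $|t|\le1/4$. By (3.6),

$$\Phi(te)\le(16K^2A+64KA^2)t^2\le32K^2At^2\qquad(|t|\le1/(4K)).$$

Define $q_0(v)^2:=\limsup_{t\to0}\Phi(tv)/t^2$ for $v\in M$, the limit being two-sided. The two estimates show that

$$\Phi(e)/(16K^2)\le q_0(e)^2\le32K^2\Phi(e)\qquad(e\in M,\ \|e\|\le\delta). \tag{3.7}$$

The function $q_0^2$ is convex, even and homogeneous of degree two. Together with (3.7), this shows that $q_0$ is a continuous norm on $M$. Now (3.5) follows from (3.7) and (3.4). When $x$ is a multiple of $y_0$, it follows from (3.7) alone.

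*Step 3. The norm $q_0$ is equivalent to an inner product norm.*

Let $v_1,\dots,v_n\in M$, and put $y_j=y_0+\tau\sum_{i\le j}\varepsilon_iv_i$ for small $\tau>0$. The terms $Jy_{j-1}(\varepsilon_jv_j)$ have mean zero, so

$$\mathbb E\,\Phi\Big(\tau\sum_j\varepsilon_jv_j\Big)=\mathbb E\|y_n\|-\|y_0\|=\sum_j\mathbb E\,\varphi_{y_{j-1}}(\tau\varepsilon_jv_j).$$

As $\tau\to0$, we have $Jy_{j-1}(v_j)\to g_0(v_j)=0$. So when (3.6) is applied to the right side, the error terms are $o(\tau^2)$. Use (3.7), divide by $\tau^2$ and let $\tau\to0$. This gives the hypothesis of Lemma 3.1(a), with a constant depending only on $K$. Replacing $q_0$ by an equivalent inner product norm proves Proposition 3.5.

We can now prove the three assertions of the theorem.

*Proof of* (a). Let $L$ be the space of those $w\in\mathrm{NA}$ whose restriction to $M$ is $q_0$-continuous. Given a nonzero finite-dimensional subspace $E\subset\mathrm{NA}$, choose a Lipschitz smooth point $h$ of $E$, and $z\in S$ with $Jz=h$. By Lemma 2.2 and (3.5), each $w\in E$ is $q_0$-continuous on $M\cap\ker h$. By the Hahn–Banach theorem, $w-\lambda h\in L$ for some $\lambda$. Since $E$ is arbitrary, $L$ has codimension at most one in $\mathrm{NA}$. Write $\mathrm{NA}=L+\mathbb Rw_0$.

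From now on let $E=\operatorname{span}\{f_0,g_0,w_0\}$, with $h$ and $z$ chosen as above. Let $P$ be a bounded projection of $X$ onto $N=E_\perp\subset M$, and set

$$q(v)^2:=q_0(Pv)^2+f_0(v)^2+g_0(v)^2+w_0(v)^2 .$$

This is a continuous inner product norm, equal to $q_0$ on $N$. Since $\ker P$ is finite-dimensional and $E$ separates its points,

$$\|v-Pv\|^2\le C\big(f_0(v)^2+g_0(v)^2+w_0(v)^2\big). \tag{3.8}$$

Every $w\in\mathrm{NA}$ is $q_0$-continuous on $N$. Writing $w(v)=w(Pv)+w(v-Pv)$ gives (a).

*Proof of* (b). Fix $x\in S$ and a finite-dimensional complement of $N\cap\ker Jx$. Write $v=v_1+v_2$ with $v_1\in N\cap\ker Jx$ and $v_2$ in the complement. By (a), $\|v_2\|\le Cq(v)$, and hence $q(v_1)\le C'q(v)$. Proposition 3.5 and (2.1) now give $\varphi_x\lesssim q^2$ on $X$. In particular, the norm is Fréchet differentiable.

Put $Y=\ker h$, which contains $N$. By (3.8) and Lemma 2.2, $\|v-Pv\|^2\lesssim\varphi_z(v)$ on $Y$. Consequently, on $Y$,

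$$q_0(Pv)^2\lesssim\varphi_z(Pv/2)\le\varphi_z(v)+\varphi_z(Pv-v)\lesssim\varphi_z(v).$$

So $q^2\lesssim\varphi_z$ on $Y$, and by symmetry the same holds at $-z$. For all other $x$, use (3.4).

*Proof of* (c). This is an instance of Fonf's results on boundaries [8]. We include the argument, which combines his renorming device with a selection procedure from [7].

Let $X_0$ be a closed subspace that contains no copy of $c_0$, and suppose that $q$ is not equivalent to $\|\cdot\|$ on $X_0$. Define

$$p_k(y):=\sup\{f(y):\|f\|\le1,\ |f|\le kq\},\qquad \nu(y):=\max\Big\{1,\ \sup_{k\ge1}(1+1/k)p_k(y)\Big\}.$$

The function $\nu$ is continuous, and (a) gives $\nu(y)>\|y\|$ for all $y$.

We choose $v_1,v_2,\dots\in X_0$ inductively. Let $\Sigma_0=\{0\}$ and $\Sigma_n=\{\sum_{j\le n}\pm v_j\}$. Call $v\in X_0$ *admissible at stage $n$* if

$$\nu(y\pm v)\le\max_{\Sigma_n}\nu+2^{-n}\qquad(y\in\Sigma_n).$$

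The admissible vectors form a bounded set containing $0$. Choose an admissible $v_{n+1}$ whose norm is at least half the supremum of their norms.

Then $\nu\le3$ on every $\Sigma_n$. By Lemma 3.1(b), $\sum v_j$ converges unconditionally, so all the $\Sigma_n$ lie in one compact set $\Sigma$. By compactness, there are $m$ and $\delta>0$ such that $\nu(y)>(1+1/m)\|y\|$ on $\Sigma+\delta\mathbb B$. On that set only the indices $k<m$ contribute to $\nu$. Hence $\nu$ is $2m$-Lipschitz there with respect to $q$.

There are vectors in $X_0$ of norm $\delta$ on which $q$ is arbitrarily small. So at every stage some vector of norm $\delta$ is admissible, and $\|v_{n+1}\|\ge\delta/2$. This contradicts the convergence of $\sum v_j$, and the theorem is proved. □

We next relate property (C) to the setting of [15].

**THEOREM 3.6.** *Let $\dim X\ge4$ and let the norm have property* (C). *The following are equivalent.*

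(i) *$X$ is Hilbertian.*

(ii) *$X$ is reflexive.*

(iii) *$X$ contains no copy of $c_0$.*

(iv) *The norm is locally uniformly convex.*

(v) *$X$ satisfies the proximal extremal principle.*

PROOF. Let (vi) be the statement that the norm $q$ of Theorem 3.2 is equivalent to $\|\cdot\|$. Clearly (vi) implies (i), (i) implies (ii), and (ii) implies (iii). By Theorem 3.2(c), (iii) implies (vi).

(vi) implies (iv): Let $x,x_n\in S$ and $\|x+x_n\|\to2$. The functionals $f_n=J(x+x_n)$ satisfy $f_n(x)\to1$ and $f_n(x_n)\to1$. By Fréchet differentiability and Šmulyan's lemma [5, Chapter I], $f_n\to Jx$ in norm. So $Jx(x_n)\to1$, and reflexivity and strict convexity give $x_n\to x$ weakly. As $Y\cap\ker Jx$ has finite codimension, it contains vectors $v_n$ with $\|x_n-x-v_n\|\to0$. Then $\varphi_x(v_n)\to0$. Theorem 3.2(b) and the convexity of $\varphi_x$ force $v_n\to0$, so $x_n\to x$.

(iv) implies (vi): Fix $x\in S$ and a small $\delta>0$. Local uniform convexity bounds $\varphi_x$ away from zero on $\{v\in\ker Jx:\|v\|=\delta\}$. Since $\varphi_x\lesssim q^2$, the two norms are equivalent on $\ker Jx$. Since $Jx$ is $q$-continuous, they are equivalent on $X$.

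(vi) implies (v): We now have (ii), (iv) and Fréchet differentiability, so Theorem 2.1 applies.

(v) implies (ii): As in [15], use James' theorem. If $X$ is not reflexive, take $f\notin\mathrm{NA}$. The half-space $\{f\le0\}$ has no nonzero proximal normal, although $0$ is locally extremal for this set and $\{0\}$. □

The five conditions can fail together. In the next theorem, $H=\mathbb R$ gives $c_0$.

**THEOREM 3.7.** *For every Hilbert space $(H,|\cdot|)$, the space $c_0(H)$ of null sequences in $H$ has an equivalent $C^\infty$ norm with property* (C).

PROOF. We add a quadratic term to the classical construction of a smooth norm on $c_0$; see [5, Chapter V]. Let $\theta:\mathbb R\to[0,\infty)$ be a convex $C^\infty$ function that vanishes exactly on $(-\infty,1]$. Put

$$q(x)^2:=\sum_{i\ge1}2^{-i}|x_i|^2,\qquad \Psi(x):=q(x)^2+\sum_{i\ge1}\theta(|x_i|^2).$$

The last sum is locally finite, so $\Psi$ is even, convex and $C^\infty$. The set $\{\Psi\le1\}$ is a bounded neighbourhood of $0$. By the implicit function theorem, it is the unit ball of an equivalent $C^\infty$ norm. At each point $x$ of its sphere, convexity gives $D_x\ge q^2$, and local finiteness gives $D_x\lesssim q^2$. By Lemma 2.4,

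$$N_P(0;\Omega)=\{f\in\mathrm{NA}:\text{for some }\sigma,\ f\le\sigma q^2\text{ on }\Omega\text{ near }0\}.$$

It remains to show that $\mathrm{NA}$ is a linear space.

For $a\in c_0(H)$ let $Ra:=\sum_i2^{-i}\langle a_i,\cdot_i\rangle$. Then $\Psi'(x)=2Ra$, where $a_i=(1+2^i\theta'(|x_i|^2))x_i$. This sequence differs from $x$ in only finitely many terms, so $\mathrm{NA}\subset R(c_0(H))$.

Conversely, let $0\ne a\in c_0(H)$ and $\lambda\ge0$. The map $s\mapsto(1+2^i\theta'(s^2))s$ is an increasing homeomorphism of $[0,\infty)$. So the equations

$$(1+2^i\theta'(|x_i|^2))x_i=\lambda a_i$$

have unique solutions $x_i(\lambda)$. These are continuous in $\lambda$ and satisfy $|x_i(\lambda)|\le\lambda|a_i|$. Thus $x(\lambda)$ is a continuous path in $c_0(H)$, starting at $0$, along which $\Psi\to\infty$. For some $\lambda>0$ we have $\Psi(x(\lambda))=1$ and $\Psi'(x(\lambda))=2\lambda Ra$. Hence $\mathrm{NA}=R(c_0(H))$. □

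## 4. Subdifferential characterizations of Hilbertian spaces

For subdifferentials, the norms in question can be described exactly.

**THEOREM 4.1.** *For a Banach space $X$, the following are equivalent. In* (i)–(iii), *the functions are arbitrary lower semicontinuous functions finite at $x$.*

(i) *$\partial_p\psi(x)$ is always convex.*

(ii) *The inclusion* (1.1) *always holds.*

(iii) *$f\in\partial_p\psi(x)$ if and only if, for some $\sigma$, $\psi(x+v)\ge\psi(x)+f(v)-\sigma\|v\|^2$ for all small $v$.*

(iv) *The norm is smooth, and $\varphi_x\asymp\|\cdot\|^2$ on $\ker Jx$ for each $x\in S$.*

*Each of these conditions implies that $X$ is Hilbertian.*

PROOF. Clearly (iii) implies (i) and (ii). We show that each of (i) and (ii) implies (iv), and that (iv) implies (iii).

(i) or (ii) implies (iv): Fix $x\in S$ and a norming functional $f$. Put

$$\kappa(v):=\big(\max\{2-\|x+v\|^2,0\}\big)^{1/2}-1 .$$

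The open ball with centre $(-x,-1)$ and radius $\sqrt2$ misses $\operatorname{epi}\kappa$. So $-f$ is a proximal subgradient of $\kappa$ at $0$, and $f$ is one of $v\mapsto\kappa(-v)$. Under (i), $0$ is therefore a proximal subgradient at $0$ of the maximum of these two functions. Under (ii), it is one of their sum.

A function that vanishes at $0$ and has proximal subgradient $0$ there is locally bounded below by a multiple of $-\|v\|^2$. Also $\kappa(v)\le1-\|x+v\|$ near $0$. In both cases we obtain

$$\min\{\|x+v\|,\|x-v\|\}\le1+\sigma\|v\|^2\quad\text{for small }v.$$

Let $w\in\ker f$ be small. By continuity, there is $s$ with $|s|\le\|w\|$ such that $v=w+sx$ satisfies $\|x+v\|=\|x-v\|$. Both norms are then at most $1+4\sigma\|w\|^2$. Applying $f$ gives $|s|\le4\sigma\|w\|^2$, and so $\|x+w\|\le1+8\sigma\|w\|^2$. Thus $x$ is Lipschitz smooth.

For the lower estimate, let $\psi(v):=\max\{-2f(v),-2\|v\|^2\}$. We claim that $-f\in\partial_p\psi(0)$. Under (i), this holds because $0$ and $-2f$ belong to $\partial_p\psi(0)$. Under (ii), $-f$ is a proximal subgradient at $0$ of $-f-\|\cdot\|^2$, which lies below $\psi$ and agrees with it at $0$.

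The functional $(-f,-1)$ attains its norm only in directions $(-z,-1)$ with $z\in S$ and $f(z)=1$. So for some such $z$ and some $r>0$,

$$\|rz+v\|^2+(r+\psi(v))^2\ge2r^2\qquad(v\in X).$$

Take a small $w\in\ker f$, and put $t=\|w\|^2/2$ and $v=w+tz$. Then $\psi(v)=-2t$, and hence

$$\|rz+w\|\ge(r^2+4rt-4t^2)^{1/2}-t\ge r+\|w\|^2/4 .$$

Taking for $w$ a small positive multiple of $x-z$ shows that $z=x$. This proves (iv).

(iv) implies (iii): Condition (iv) gives strict convexity and (3.4). If $X$ is infinite-dimensional, then by (3.5) the norm is equivalent to an inner product norm on a closed subspace of finite codimension. So $X$ is Hilbertian; compare [6]. In particular, every functional on $X\times\mathbb R$ attains its norm.

For $x\in S$ and $v=sx+w$ with $w\in\ker Jx$, (2.2) gives $\varphi_x(v)\asymp\|w\|^2$. Hence

$$\|x+v\|^2-1-2Jx(v)=(s+\varphi_x(v))^2+2\varphi_x(v)\asymp\|v\|^2 .$$

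By homogeneity, both parts of Lemma 2.4 apply in $X\times\mathbb R$, with $\Psi(x,t)=\|x\|^2+t^2$ and $q$ the norm of $X\times\mathbb R$. After a translation, let the base point be $0$ and $\psi(0)=0$. Then $f\in\partial_p\psi(0)$ if and only if, for some $\sigma$,

$$f(v)-t\le\sigma(\|v\|^2+t^2)\quad\text{for all }(v,t)\in\operatorname{epi}\psi\text{ near }(0,0). \tag{4.1}$$

The inequality in (iii) implies (4.1). Conversely, assume (4.1) with $\sigma>0$, and take $\sigma'>\sigma(1+(\|f\|+1)^2)$. For small $v\ne0$, the point $(v,f(v)-\sigma'\|v\|^2)$ violates (4.1), so it lies outside $\operatorname{epi}\psi$. This gives (iii). □

REMARK. The hyperplane $Y$ cannot be omitted from Theorem 3.2(b), and (C) does not imply the conditions of Theorem 4.1 even in a Hilbertian space. On $\ell_2\times\mathbb R$, take the norm with unit ball $\{|a|^2+t^4\le1\}$. At points of the sphere with $t\ne0$ we have $D_x(b,\tau)\asymp|b|^2+\tau^2$. At points with $t=0$ we have $D_x(b,\tau)=|b|^2+\tau^4$, so the bending in the last coordinate is of order four.

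To check (C), let $f,g\in N_P(0;\Omega)$ with $f+g\ne0$. If $(f+g)(0,1)\ne0$, then $f+g\in N_P(0;\Omega)$ by Lemma 2.4. If $f(0,1)=g(0,1)=0$, then (2.3) gives

$$(f+g)(b,\tau)\le\sigma(|b|^2+\tau^4)\quad\text{on }\Omega\text{ near }0.$$

If $f(0,1)=-g(0,1)\ne0$, the quadratic bounds for $f$ and $g$ force $|\tau|\le C|b|$ on $\Omega$ near $0$, and the same inequality follows. By (2.3), this inequality gives $f+g\in N_P(0;\Omega)$.

REMARK. Proposition 3.4 is false in dimension three. Let $\ell(x)=x_1+x_2+x_3$. On the Euclidean ball $\{|x|<2\}$ of $\mathbb R^3$, put

$$\Psi(x):=\ell(x)^2+\sum_{\varepsilon\in\{-1,1\}^3}\frac{(\varepsilon\cdot x-1)_+^2}{4-|x|^2},$$

and let $\Psi=+\infty$ elsewhere. This function is even, convex and locally $C^{1,1}$ on its domain. It is locally strongly convex outside the octahedron $\{\sum|x_i|\le1\}$. The sphere $\{\Psi=1\}$ meets the octahedron in the two triangles $\pm\operatorname{co}\{e_1,e_2,e_3\}$, so the norm is not strictly convex.

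Let $f,g\in N_P(0;\Omega)$ be linearly independent. By Lemma 2.4, $f,g\le\sigma|\cdot|^2$ on $\Omega$ near $0$, and $f+g\in N_P(0;\Omega)$ whenever $f+g\notin\mathbb R\ell$. By symmetry and scaling, it remains to treat $f+g=2\ell$.

Let the Euclidean unit vector $v$ span $\ker f\cap\ker g$. As $\ell(v)=0$, two coordinates of $v$ have strictly opposite signs. Let $i$ be the remaining index. Then

$$D_{e_i}(w)\ge\gamma(w):=\tfrac14\sum_{\varepsilon_i=1}(\varepsilon\cdot w)_+^2,\qquad \gamma(\pm v)>0 .$$

Suppose that $w_n\in\Omega\cap r_nU_{e_i}$ with $r_n\to0$. By (2.3),

$$0\le\gamma(-w_n)/r_n<(f+g)(w_n)\le2\sigma|w_n|^2 .$$

So $f(w_n)$ and $g(w_n)$ are $O(|w_n|^2)$, and $w_n/|w_n|$ can accumulate only at $\pm v$. The same inequality gives $\gamma(-w_n/|w_n|)\to0$, a contradiction. Hence the norm has property (C).

REMARK. Theorem 3.2 also restricts spaces that contain $c_0$. Neither $\ell_\infty$ nor $C[0,1]$ has an equivalent norm with property (C), since both contain $\ell_1$. Nor does $c_0(\Gamma)$ for uncountable $\Gamma$, since it carries no continuous inner product norm. We do not have an isomorphic description of all the spaces containing $c_0$ that admit such a norm.

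## References

[1] C. Bessaga and A. Pełczyński, 'On bases and unconditional convergence of series in Banach spaces', *Studia Math.* **17** (1958), 151–164.

[2] J. M. Borwein and J. R. Giles, 'The proximal normal formula in Banach space', *Trans. Amer. Math. Soc.* **302** (1987), 371–381.

[3] J. M. Borwein and H. M. Strojwas, 'Proximal analysis and boundaries of closed sets in Banach space, Part I: Theory', *Canad. J. Math.* **38** (1986), 431–452.

[4] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth analysis and control theory* (Springer, New York, 1998).

[5] R. Deville, G. Godefroy and V. Zizler, *Smoothness and renormings in Banach spaces* (Longman, Harlow, 1993).

[6] M. Fabian, 'Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces', *Proc. London Math. Soc. (3)* **51** (1985), 113–126.

[7] M. Fabian, J. H. M. Whitfield and V. Zizler, 'Norms with locally Lipschitzian derivatives', *Israel J. Math.* **44** (1983), 262–276.

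[8] V. P. Fonf, 'Weakly extremal properties of Banach spaces', *Math. Notes* **45** (1989), 488–494.

[9] C. E. Gutiérrez, *The Monge–Ampère equation* (Birkhäuser, Boston, 2001).

[10] G. M. Ivanov, 'Hypomonotonicity of the normal cone and proximal smoothness', arXiv:1509.06795.

[11] S. Kwapień, 'Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients', *Studia Math.* **44** (1972), 583–595.

[12] B. S. Mordukhovich and Y. Shao, 'Extremal characterizations of Asplund spaces', *Proc. Amer. Math. Soc.* **124** (1996), 197–205.

[13] R. R. Phelps, 'Convex sets and nearest points', *Proc. Amer. Math. Soc.* **8** (1957), 790–797.

[14] R. Schneider, *Convex bodies: the Brunn–Minkowski theory*, 2nd edition (Cambridge University Press, Cambridge, 2014).

[15] X. Wang, 'Extremal characterizations of reflexive spaces', *J. Aust. Math. Soc.* **82** (2007), 429–439.
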